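\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\dom}{\succcurlyeq}

\title{When the Voting Rule Does Not Matter:\\ A Characterization for Permutation Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when all monotonic and neutral voting rules agree on a model of societal preferences. Noothigattu et al.\ showed that they have a common winner under the Thurstone-Mosteller and Plackett-Luce processes. We extend this to every mixture of independent random utility models whose components stochastically order the alternatives in the same way, whatever the shape of the noise. Our main result is the converse: among consistent permutation processes in which every alternative has near-duplicates, these mixtures are the \emph{only} ones with a common winner on every menu. Moreover, all the rules agree on every menu as soon as two explicit rules do. For mixtures without a common order, we show that, after duplication, the alternatives that can win alone are exactly the undominated ones.
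\end{abstract}

\section{Introduction}

One way to automate a contested decision is to learn a model of what people prefer, and to let the model vote. An autonomous vehicle facing an unavoidable accident, for example, could predict how a population would rank the available maneuvers, and then apply a voting rule to the predicted rankings. An obvious objection is that somebody has to choose the voting rule. If different rules give different answers, is the decision made by the population or by the designer?

Noothigattu et al.~\cite{N18}, who built such a system, answer this objection with a theorem. They model preferences as a \emph{permutation process}, which gives a distribution over rankings for every finite menu of alternatives. For the Thurstone-Mosteller (TM) and Plackett-Luce (PL) processes, they prove that an alternative of maximum mode utility is selected by every monotonic and neutral rule. Their proof goes through a general sufficient condition, based on \emph{swap dominance}. This leaves open how far the phenomenon extends. In particular, they ask how a mixture of TM models should be aggregated, as their framework does not cover it.

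We give a condition that is both sufficient and necessary. Call a process an \emph{ordered mixture} if utilities are independent given a latent voter type, and all types order the alternatives in the same way by first-order stochastic dominance.

In Section~\ref{sec:efficient}, we show that ordered mixtures have a common winner on every menu. The proof is a short coupling argument, and it needs only one of the two monotonicity conditions of~\cite{N18}.

In Section~\ref{sec:necessity}, we prove the converse, which is our main contribution. It assumes only that the process is consistent and that each alternative has near-duplicates. No utility representation is assumed; it is part of the conclusion. The difficulty is that the order may be violated by just a tiny fraction of the voters. We need a rule that lets this fraction prevail, while remaining monotonic and neutral on \emph{all} profiles. We construct two such rules, which between them detect every violation.

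Section~\ref{sec:stability} extends the stability theorem of~\cite{N18} to ordered mixtures, and Section~\ref{sec:unordered} identifies the possible winners of mixtures that are not ordered.

Finally, in Section~\ref{sec:instantiation}, we specialize to utilities that are linear in features. For a single voter type with a positive continuous noise density, swap dominance applies precisely when that density is log-concave, whereas our result holds for every continuous noise distribution. For a heterogeneous population, every menu has a common winner if and only if the voters' parameter vectors lie on a single ray.

\section{Related Work}

The closest work is that of Noothigattu et al.~\cite{N18}, whose framework we adopt. Their Theorem~4.1 is the result on TM and PL processes described above. Their Theorem~4.7 gives the same conclusion whenever swap dominance is a total preorder, for all rules that respect swap dominance. We know of no later weakening of this hypothesis, and of no converse.

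Swap dominance has older relatives in statistics: the functions decreasing in transposition of Hollander, Proschan and Sethuraman~\cite{HPS77}, and the complete consensus property discussed by Critchlow, Fligner and Verducci~\cite{CFV91}. It is classical that monotone likelihood ratio families have these properties, so we regard the extension of~\cite{N18} to log-concave noise as known. Our replacement for swap dominance is an ordinal analogue of the step from the joint likelihood ratio order to the joint stochastic order of Shanthikumar and Yao~\cite{SY91}. The idea of comparing a profile with a symmetric one goes back to May~\cite{May52}.

Caragiannis, Procaccia and Shah~\cite{CPS16} characterize the distance-based noise models under which two broad families of ranking rules recover a ground truth. Work following~\cite{N18} has studied the robustness of particular rules to prediction errors~\cite{KLNPP19}, the treatment of minorities by parameter averaging~\cite{FHL23}, and proportional aggregation of linear models~\cite{BBFW26}. These papers do not ask when the whole class of monotonic and neutral rules agrees.

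One step of our converse, Lemma~\ref{lem:rep}, is a de Finetti-type representation. For two infinite families of exact duplicates, such a representation is due to Choi and Evans~\cite{CE17}. We need approximate duplicates, so we include a proof, which follows the sampling argument of Diaconis and Freedman~\cite{DF80}. Probing voting rules with duplicated alternatives is a familiar device, associated with Tideman~\cite{Tid87}; unlike his clones, our duplicates need not be ranked consecutively.

\section{Preliminaries}

Let $\X$ be a set of alternatives. A \emph{menu} is a nonempty finite set $A\subseteq\X$. A ranking $\sigma$ of $A$ gives each $x\in A$ a position $\sigma(x)$, with $1$ being the best. A \emph{profile} $\pi$ on $A$ is a probability distribution over rankings of $A$. We write $\pi^{ab}$ for the profile with the names $a$ and $b$ exchanged, and likewise $\sigma^{ab}$. Total variation distance is denoted by $\|\pi-\pi'\|$. The probability that $a$ is ranked above $b$ is $p_{ab}$, with the convention $p_{aa}=1/2$. We write $t_+=\max\{t,0\}$.

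A \emph{permutation process} $\Pi$ assigns a profile $\Pi(A)$ to each menu. It is \emph{consistent} if, for $B\subseteq A$, restricting a ranking drawn from $\Pi(A)$ to $B$ yields $\Pi(B)$. In that case $p_{ab}$ does not depend on the menu.

\begin{definition}
A \emph{mixture model} on $A$ is a random tuple $F=(F_x)_{x\in A}$ of continuous distribution functions on $\R$. Its profile $\pi_F$ is obtained by drawing $F$, then drawing utilities $U_x\sim F_x$ independently, and ranking by decreasing utility. Alternative $a$ \emph{dominates} $b$, written $a\dom_F b$, if almost surely $F_a(t)\le F_b(t)$ for all $t$. The model is \emph{ordered} if the preorder $\dom_F$ is total. A process $\Pi$ is an \emph{ordered mixture} if every $\Pi(A)$ is the profile of an ordered mixture model.
\end{definition}

Ties in utility have probability zero. The TM and PL processes have deterministic $F_x(t)=G(t-\mu_x)$, with $G$ Gaussian and Gumbel respectively. They are ordered mixtures, as is the process obtained from any other continuous $G$.

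Alternatives of a mixture model can be duplicated. For a nonzero vector $\kk=(k_x)_{x\in A}$ of nonnegative integers, replace each $x$ by a block $B_x$ of $k_x$ \emph{copies}, and give each copy the distribution function $F_x$. This is again a mixture model, and we denote its profile by $\pi_F^{\kk}$. For a general process, we ask for approximate duplicates within $\X$ itself.

\begin{definition}
A process $\Pi$ is \emph{rich} if, for all $x\in\X$, $n\in\mathbb N$ and $\epsilon>0$, there are infinitely many $x'\in\X$ such that $\|\Pi(B)-\Pi(B)^{xx'}\|\le\epsilon$ for every menu $B$ of size at most $n$ that contains $x$ and $x'$.
\end{definition}

We show in Section~\ref{sec:instantiation} that the linear TM and PL processes on an open set of feature vectors are rich, and that so are their mixtures.

\section{Aggregation of Permutation Processes}

An anonymous \emph{social choice correspondence} (SCC) $f$ maps each profile on a menu $A$ to a nonempty subset of $A$. It is \emph{neutral} if it commutes with permutations of $A$. The SCCs that we construct commute with all bijections between finite sets, so they can also be applied to sets of copies.

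A profile $\pi'$ is obtained from $\pi$ by \emph{pushing $x$ up} if $\sigma\sim\pi$ and $\sigma'\sim\pi'$ can be coupled so that they order $A\setminus\{x\}$ identically and $\sigma'(x)\le\sigma(x)$. As in~\cite{N18}, $f$ is \emph{monotonic} if, whenever $x\in f(\pi)$ and $\pi'$ is obtained by pushing $x$ up,
\[
\text{(M1)}\quad x\in f(\pi'),\qquad\qquad \text{(M2)}\quad f(\pi')\subseteq f(\pi).
\]
An alternative is a \emph{universal winner} of $\pi$ if it lies in $f(\pi)$ for every monotonic and neutral SCC $f$.

\subsection{Efficient Aggregation}\label{sec:efficient}

We begin with the sufficient condition, in the form in which it would be used at runtime.

\begin{theorem}\label{thm:suff}
Let $F$ be a mixture model on $A$, and let $a\in A$ satisfy $a\dom_F b$ for all $b\in A$. Then $a\in f(\pi_F)$ for every neutral SCC $f$ that satisfies \textup{(M2)}. In particular, $a$ is a universal winner.
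\end{theorem}

Theorem~4.1 of~\cite{N18} is the special case in which $F$ is deterministic, the utilities are Gaussian or Gumbel with a common scale, and $f$ also satisfies (M1). Our main theorem says that the class of processes cannot be enlarged any further, provided they are consistent and rich. One of its equivalent conditions uses the following relation.

\begin{definition}
Alternative $a$ \emph{lift-dominates} $b$ in a profile $\pi$ if $b$ can be pushed up to give a profile $\pi'$ with $(\pi')^{ab}=\pi'$. It lift-dominates $b$ in a process $\Pi$ if it does so in $\Pi(A)$ for every menu $A$ containing both.
\end{definition}

\begin{theorem}\label{thm:main}
There are two monotonic and neutral SCCs $f^+$ and $f^-$ (Definition~\ref{def:rules}) such that, for every consistent and rich permutation process $\Pi$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Pi$ is an ordered mixture.
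\item[(ii)] Lift dominance in $\Pi$ is a total preorder on $\X$.
\item[(iii)] $\Pi(A)$ has a universal winner for every menu $A$.
\item[(iv)] $f^+(\Pi(A))\cap f^-(\Pi(A))\neq\emptyset$ for every menu $A$.
\end{enumerate}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv) do not require richness.
\end{theorem}

We prove Theorem~\ref{thm:suff} in this subsection and Theorem~\ref{thm:main} in the next. First we compare the two dominance relations. Recall from~\cite{N18} that $a$ \emph{swap-dominates} $b$ in $\pi$ if $\pi(\sigma)\ge\pi(\sigma^{ab})$ whenever $\sigma$ ranks $a$ above $b$. A process is \emph{SwD-compatible} if the relation ``$a$ swap-dominates $b$ on every menu containing both'' is a total preorder. The next lemma adapts the excess-weight argument of~\cite[Lemma~4.4]{N18}.

\begin{lemma}\label{lem:lift}
If $a$ swap-dominates $b$ in $\pi$, then $a$ lift-dominates $b$ in $\pi$. If $a$ lift-dominates $b$ in $\pi$, then $p_{ab}\ge1/2$, and $b\in f(\pi)$ implies $a\in f(\pi)$ for every monotonic and neutral $f$.
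\end{lemma}

\begin{proof}
We may assume $a\ne b$. Suppose $a$ swap-dominates $b$. For each $\sigma$ that ranks $a$ above $b$, set aside weight $\pi(\sigma)-\pi(\sigma^{ab})$ of $\sigma$. What remains is symmetric in $a$ and $b$. In half of the weight set aside, push $b$ to just below $a$, and in the other half push it to just above $a$. The resulting profile is symmetric in $a$ and $b$.

Now let $\pi'$ witness lift dominance. Pushing $b$ up cannot increase $p_{ab}$, which equals $1/2$ in $\pi'$. If $b\in f(\pi)$, then $b\in f(\pi')$ by (M1), so $a\in f(\pi')$ by neutrality, and $a\in f(\pi)$ by (M2).
\end{proof}

\begin{lemma}\label{lem:couple}
Let $a\dom_F b$, and let $F'$ be obtained from $F$ by replacing $F_b$ with $F_a$. Then $\pi_{F'}$ is obtained from $\pi_F$ by pushing $b$ up. In particular, $a$ lift-dominates $b$ in $\pi_F$.
\end{lemma}

\begin{proof}
Let $(\xi_x)_{x\in A}$ be uniform on $(0,1)$, independent of each other and of $F$. Realize the utilities as $U_x=F_x^{-1}(\xi_x)$, where $F_x^{-1}$ is the quantile function. Replacing $U_b$ with $F_a^{-1}(\xi_b)\ge U_b$ realizes $F'$ and changes no other utility. The profile $\pi_{F'}$ is symmetric in $a$ and $b$.
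\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
For $S\subseteq A$ containing $a$, let $\pi_S$ be the profile obtained by replacing $F_x$ with $F_a$ for all $x\in S$. Suppose that $a\notin f(\pi_F)=f(\pi_{\{a\}})$, and choose an inclusion-maximal $S\ni a$ with $a\notin f(\pi_S)$. The profile $\pi_S$ is invariant under permutations of $S$, so by neutrality $f(\pi_S)$ contains no member of $S$. It therefore contains some $b\notin S$. By Lemma~\ref{lem:couple}, $\pi_{S\cup\{b\}}$ is obtained from $\pi_S$ by pushing $b$ up. Hence (M2) gives $a\notin f(\pi_{S\cup\{b\}})$, contradicting maximality.
\end{proof}

Although (M1) can be dropped, (M2) cannot, even for the TM process.

\begin{example}
On menus of size three, let $f$ reject $x$ exactly when the other two alternatives $y,z$ satisfy $p_{yz}\in\{1/4,3/4\}$ and $\min\{p_{xy},p_{xz}\}<3/4$. On other menus, let it select everything. If all three pairs are split $3/4$ to $1/4$, the majority relation is transitive, since $p_{xy}+p_{yz}+p_{zx}\le2$, and its top alternative is not rejected. So $f$ is an SCC. It is neutral and satisfies (M1). Yet it rejects $a$ in a TM profile on $\{a,b,c\}$ in which $p_{bc}=3/4$ and $\mu_a$ is slightly larger than $\mu_b$.
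\end{example}

We will also need to read the dominance relation off the profile.

\begin{lemma}\label{lem:majority}
Let $F$ be a mixture model.
\begin{enumerate}
\item[(a)] If $a$ does not dominate $b$, then $\Pr[F_a(U_a)>F_b(U_a)]>0$.
\item[(b)] If $F$ is ordered, then $a\dom_F b$ if and only if $p_{ab}\ge1/2$ in $\pi_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With positive probability, $F_a(t)>F_b(t)$ for some $t$. Condition on such an $F$. The variable $F_a(U_a)$ is uniform, so it lies strictly between $F_b(t)$ and $F_a(t)$ with positive probability. On this event $U_a<t$, and $F_b(U_a)\le F_b(t)<F_a(U_a)$.

(b) If $a\ne b$ and $a\dom_F b$, then $p_{ba}=\E[F_a(U_b)]\le\E[F_b(U_b)]=1/2$. By (a), the inequality is strict unless $b\dom_F a$ too. The claim follows because $\dom_F$ is total.
\end{proof}

\subsection{Necessity}\label{sec:necessity}

The proof of (iv)$\Rightarrow$(i) has three parts. We give a general way of building monotonic SCCs, use it to separate the copies of two incomparable alternatives, and show that rich processes are described by mixture models.

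Let $\pi$ be a profile on a set $B$ of size $n$. The \emph{random top set} $K$ of $\pi$ consists of the first $J$ alternatives of $\sigma\sim\pi$, where $J$ is uniform on $\{1,\dots,n\}$ and independent of $\sigma$. A \emph{test} is a pair $(u,w)$ of real functions on the subsets of $B$, with $w\ge0$, each of which changes by at most $1$ when one element of its argument is exchanged for another. The test assigns to $x\in B$ the score
\begin{equation}\label{eq:score}
s_{u,w}(\pi,x)=\E\big[u(K)+(3+w(K))\,\one\{x\in K\}\big].
\end{equation}
For $u=w=0$ this is Borda count, up to an increasing affine map. In general $u$ and $w$ may be of order $n$, and then they overwhelm the Borda term. Nevertheless, that term is enough to secure monotonicity.

\begin{lemma}\label{lem:rules}
Let $(u_{\ell,i},w_{\ell,i})$ be a finite, doubly indexed family of tests, and let
\[
s(\pi,x)=\max_\ell\,\min_i\, s_{u_{\ell,i},w_{\ell,i}}(\pi,x).
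\]
Then $s$ is continuous in $\pi$, and $f(\pi)=\arg\max_x s(\pi,x)$ is monotonic.
\end{lemma}

\begin{proof}
Continuity holds because \eqref{eq:score} is linear in $\pi$. Suppose that $x$ moves from position $j+1$ to position $j$ in one ranking. Only the top set of size $j$ changes, and one of its elements is exchanged for $x$. For the alternative $x$, the expression inside the expectation in \eqref{eq:score} increases by at least $-1+3=2$. For any $y\neq x$ it increases by at most $2$, since $y$ does not enter the top set.

Now push $x$ up by an expected number $d$ of positions. Every test score of $x$ increases by at least $2d/n$, and every test score of $y\neq x$ increases by at most $2d/n$. Both bounds survive taking minima and maxima. Thus $s(\cdot,x)-s(\cdot,y)$ does not decrease for any $y$, which gives (M1) and (M2).
\end{proof}

\begin{definition}\label{def:rules}
For $C\subseteq B$, let $z_C(K)=|K\cap C|-|K|/3$. The SCC $f^\pm$ selects the alternatives $x$ that maximize
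\[
s^\pm(\pi,x)=\max_{C\subseteq B:\ |C|=\lfloor n/3\rfloor}\E\Big[\,|z_C(K)|+\big(3+(\pm z_C(K))_+\big)\one\{x\in K\}\Big].
\]
\end{definition}

Both SCCs are neutral by construction, and monotonic by Lemma~\ref{lem:rules}. Informally, the term $|z_C|$ makes $C$ lock on to a block of copies. The last term then gives most of the weight to top sets in which that block is overrepresented (for $f^+$) or underrepresented (for $f^-$). To make this precise, we describe the random top set when there are many copies.

\begin{lemma}\label{lem:top}
Let $F$ be a mixture model on $A$, let $c=(c_x)_{x\in A}$ be positive integers, and put $\lambda_x=c_x/\sum_y c_y$. Given $F$, draw $V$ from $\sum_x\lambda_xF_x$, and let $Z_x=1-F_x(V)$. For $k\ge1$, let $K$ be the random top set of $\pi_F^{kc}$, and let $P_x=|K\cap B_x|/|B_x|$.
\begin{enumerate}
\item[(a)] Given $P=(P_x)_x$, for any fixed set $C$ of copies, $|K\cap C|$ has mean $\sum_x|C\cap B_x|P_x$ and variance at most $|C|/4$.
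\item[(b)] $P$ and $Z$ can be coupled so that $\E|P_x-Z_x|\le2/\sqrt k$ for all $x$.
\item[(c)] If $a$ does not dominate $b$, then $\E[(Z_b-Z_a)_+^2]>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The law of $K$ is invariant under permutations within blocks. Given $P$, the sets $K\cap B_x$ are therefore independent uniformly random subsets of the prescribed sizes. So $|K\cap C|$ is a sum of independent hypergeometric variables, with means $|C\cap B_x|P_x$ and variances at most $|C\cap B_x|/4$.

(b) Generate $K$ by picking a uniformly random copy, calling its utility $V$, and taking all copies of utility at least $V$. The pair $(F,V)$ has the law in the statement. Given $F$, the chosen copy and $V$, the other copies lie in $K$ independently, those in $B_x$ with probability $Z_x$. Hence $P_x$ has conditional mean within $1/k$ of $Z_x$, and conditional variance at most $1/(4k)$.

(c) We have $Z_b-Z_a=F_a(V)-F_b(V)$ and $\lambda_a>0$. Apply Lemma~\ref{lem:majority}(a).
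\end{proof}

\begin{lemma}\label{lem:separate}
Suppose that neither of $a$ and $b$ dominates the other in $F$. Let $\pi$ be the profile on $2k$ copies of $a$ and $k$ copies of $b$. If $k$ is large enough, then $f^+(\pi')\subseteq B_b$ and $f^-(\pi')\subseteq B_a$ for all $\pi'$ in a neighborhood of $\pi$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:top} to the model $(F_a,F_b)$, with $c_a=2$ and $c_b=1$. Since $|K|=2kP_a+kP_b$,
\[
Y:=z_{B_b}(K)=\tfrac{2k}{3}(P_b-P_a).
\]
Let $C$ be any set of $k$ copies, $r$ of which lie in $B_a$. By Lemma~\ref{lem:top}(a), the mean of $z_C=z_C(K)$ given $P$ is
\[
rP_a+(k-r)P_b-\tfrac13(2kP_a+kP_b)=\alpha Y,\qquad\text{where }\ \alpha=1-\tfrac{3r}{2k}\in[-\tfrac12,1],
\]
and $\E|z_C-\alpha Y|\le\sqrt k/2$. Fix a copy $x$ and a sign, and write $I=\one\{x\in K\}$. Then
\begin{align*}
|z_C|+(\pm z_C)_+I&\le|\alpha Y|+(\pm\alpha Y)_+I+2|z_C-\alpha Y|\\
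&\le|Y|+(\pm Y)_+I+2|z_C-\alpha Y|.
\end{align*}
The second inequality is immediate if $0\le\alpha\le1$. If $\alpha<0$, it holds because $2|\alpha Y|\le|Y|$; this is the reason for using blocks of unequal size. Taking expectations gives an upper bound on $s^\pm(\pi,x)$, and the choice $C=B_b$ gives a lower bound:
\[
0\le s^\pm(\pi,x)-\E\big[|Y|+(\pm Y)_+\one\{x\in K\}\big]\le\sqrt k+3.
\]
Given $P$, copies $a'\in B_a$ and $b'\in B_b$ lie in $K$ with probabilities $P_a$ and $P_b$. Consequently,
\begin{align*}
s^+(\pi,b')-s^+(\pi,a')&\ge\tfrac{2k}{3}\,\E[(P_b-P_a)_+^2]-\sqrt k-3,\\
s^-(\pi,a')-s^-(\pi,b')&\ge\tfrac{2k}{3}\,\E[(P_a-P_b)_+^2]-\sqrt k-3.
\end{align*}
By Lemma~\ref{lem:top}(b) and (c), both expectations have positive limits as $k\to\infty$. So both differences are positive for large $k$. By continuity, they remain positive near $\pi$.
\end{proof}

\begin{lemma}\label{lem:rep}
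Let $\Pi$ be consistent and rich, and let $A$ be a menu. There is a mixture model $F$ on $A$ with $\pi_F=\Pi(A)$ such that, for every $\kk$, the profile $\pi_F^{\kk}$ is a limit of relabelings of profiles $\Pi(D)$, where $D$ ranges over menus.
\end{lemma}

\begin{proof}
Let $m=|A|$ and $r\in\mathbb N$. By richness, we can choose disjoint sets $T_x\subseteq\X$ of size $r$, with $x\in T_x$ for each $x\in A$, such that their union $T$ satisfies
\[
\|\Pi(T)-\Pi(T)^{xx'}\|\le\frac1{3mr^2}\qquad\text{for all }x\in A,\ x'\in T_x.
\]
A permutation that preserves every $T_x$ is a product of at most $3mr$ transpositions of the form $(x\,x')$. Relabeling preserves total variation distance, so such a permutation moves $\Pi(T)$ by at most $1/r$.

Draw $\sigma\sim\Pi(T)$. Cut $[0,1]$ into $mr$ equal intervals and assign them to the members of $T$, with higher intervals going to better-ranked alternatives. Let $F^r_x$ be the distribution function of a uniform point in the union of the intervals of $T_x$. The random tuple $F^r$ takes values in the set $\mathcal C$ of tuples of $m$-Lipschitz distribution functions of laws on $[0,1]$. By the Arzel\`a--Ascoli theorem, $\mathcal C$ is compact in the uniform norm. So, along a subsequence, $F^r$ converges in distribution to a random element $F$ of $\mathcal C$.

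Fix $\kk$. The profile on copies generated by a fixed element of $\mathcal C$ depends continuously on that element, because the joint law of the utilities is weakly continuous in it and ties have probability zero. Therefore $\pi^{\kk}_{F^r}\to\pi^{\kk}_F$ along the subsequence.

Let $n=\sum_xk_x$ and $r\ge n$. Fix a menu $D_r$ consisting of $k_x$ members of each $T_x$, and identify these with the copies of $x$. Drawing a utility from $F^r_x$ amounts to picking a uniform member of $T_x$, independently of $\sigma$, and then a uniform point of its interval. The $n$ picks are distinct with probability at least $1-n^2/r$. Given any distinct picks, the copies are ranked as $\sigma$ ranks the picks, and the picks are the image of $D_r$ under a permutation preserving every $T_x$. By consistency, it follows that
\[
\|\pi^{\kk}_{F^r}-\Pi(D_r)\|\le(n^2+1)/r.
\]
Hence $\Pi(D_r)\to\pi_F^{\kk}$ along the subsequence. When $k_x=1$ for all $x$, we may take $D_r=A$, which gives $\pi_F=\Pi(A)$.
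\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii). By Lemma~\ref{lem:majority}(b), the relation $p_{ab}\ge1/2$ coincides on each menu with dominance in an ordered model for that menu. It is therefore a total preorder on $\X$. It implies lift dominance in $\Pi$ by Lemma~\ref{lem:couple}, and is implied by it by Lemma~\ref{lem:lift}.

(ii)$\Rightarrow$(iii). Some $a\in A$ lift-dominates every member of $A$. A monotonic and neutral SCC selects some member of $A$, so by Lemma~\ref{lem:lift} it selects $a$.

(iii)$\Rightarrow$(iv). Both $f^+$ and $f^-$ are monotonic and neutral.

(iv)$\Rightarrow$(i). Given a menu $A$, take $F$ from Lemma~\ref{lem:rep}. If $F$ is not ordered, it has two incomparable alternatives. Lemma~\ref{lem:separate} then gives a vector $\kk$ such that $f^+$ and $f^-$ have disjoint outputs throughout a neighborhood of $\pi_F^{\kk}$. By Lemma~\ref{lem:rep}, this neighborhood contains a relabeling of some $\Pi(D)$, contradicting (iv). So $F$ is ordered, and $\pi_F=\Pi(A)$.
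\end{proof}

The converse does need an assumption such as richness.

\begin{example}\label{ex:cycle}
Let $\X=\{a,b,c\}$, and let $\Pi$ be the consistent process that is uniform on the rankings $abc$, $bca$ and $cab$. Every neutral SCC selects all three alternatives from $\X$. On a pair, the majority winner is universal by Lemma~\ref{lem:lift}. So (iii) holds. But (i) and (ii) fail, because the majority relation is cyclic.
\end{example}

\subsection{Stability}\label{sec:stability}

Following~\cite{N18}, call $(\Pi,f)$ \emph{stable} if $f(\Pi(B))=f(\Pi(A))\cap B$ for all menus $B\subseteq A$ for which the right-hand side is nonempty. Their Theorem~4.12 establishes stability of the TM and PL processes under two rules. Borda count maximizes $\sum_{y\ne x}p_{xy}$, and Copeland maximizes the number of $y$ with $p_{xy}>1/2$. Both are monotonic and neutral.

\begin{theorem}
Let $\Pi$ be a consistent ordered mixture, and let $f$ be Borda count or Copeland. Then $(\Pi,f)$ is stable. Moreover, $f(\Pi(A))$ and the set of universal winners of $\Pi(A)$ are both equal to
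\[
W(A)=\{a\in A:\ p_{ab}\ge1/2\text{ for all }b\in A\}.
\]
\end{theorem}

\begin{proof}
Let $\Pi(A)=\pi_F$ with $F$ ordered. By Lemma~\ref{lem:majority}(b), $W(A)$ is the top class of $\dom_F$, and Copeland selects exactly this class. Suppose $a\dom_Fb$. For $y\notin\{a,b\}$ we have $p_{ya}=\E[F_a(U_y)]\le\E[F_b(U_y)]=p_{yb}$. Also $p_{ab}\ge p_{ba}$, with equality only if $b\dom_Fa$. So Borda count selects exactly the top class too. Hence every universal winner lies in $W(A)$, and Theorem~\ref{thm:suff} gives the reverse inclusion. Finally, $W$ maximizes a single total preorder on $\X$, so $W(B)=W(A)\cap B$ whenever the latter is nonempty.
\end{proof}

Thus, whenever a consistent and rich process has universal winners on all menus, one of them can be found with $|A|-1$ pairwise majority comparisons.

\subsection{Mixtures Without a Common Order}\label{sec:unordered}

In any mixture model, Lemmas~\ref{lem:lift} and~\ref{lem:couple} say that an alternative cannot win unless those that dominate it win too. The next theorem shows that, given enough copies, nothing else prevents an alternative from winning alone. Two alternatives that dominate each other are already copies of one another, so we exclude that case.

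\begin{theorem}\label{thm:pareto}
Let $F$ be a mixture model on $A$, with $|A|\ge2$, in which no two distinct alternatives dominate each other. Let $(c_x)_{x\in A}$ be distinct positive integers, and let $b\in A$. For all sufficiently large $k$, the following are equivalent.
\begin{enumerate}
\item[(i)] No other alternative dominates $b$.
\item[(ii)] Some monotonic and neutral SCC $f$ satisfies $f(\pi_F^{kc})=B_b$.
\end{enumerate}
Under (i), $f$ can be chosen to select only members of $B_b$ throughout a neighborhood of $\pi_F^{kc}$.
\end{theorem}

\begin{proof}
If $a\ne b$ dominates $b$, then each copy of $a$ dominates each copy of $b$, so (ii) fails for every $k$. Assume now that (i) holds, and let $\lambda$, $Z$ and $P$ be as in Lemma~\ref{lem:top}.

\smallskip
\emph{A limiting objective.} For $p\in[0,1]^A$ and $a\neq b$, let $q(p)=\sum_x\lambda_xp_x^2$ and $g_a(p)=(p_b-p_a)_+$. Let $\mathcal R$ be the compact set of row-stochastic $A\times A$ matrices $R$ with $\lambda^\intercal R=\lambda^\intercal$. For $R\in\mathcal R$ and $y\in A$, define the continuous functions
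\[
L(R)=\E[q(Z)]-\E[q(RZ)],\qquad H(R,y)=\min_{a\ne b}\Big(\E[g_a(RZ)Z_y]-\E[g_a(Z)Z_b]\Big).
\]
Using $\lambda^\intercal R=\lambda^\intercal$ and expanding, we get
\[
L(R)=\frac12\sum_{x,y,y'}\lambda_xR_{xy}R_{xy'}\,\E[(Z_y-Z_{y'})^2].
\]
For $y\ne y'$, one of the two fails to dominate the other, so the expectation is positive by Lemma~\ref{lem:top}(c). Thus $L\ge0$, and $L(R)=0$ only if every row of $R$ has a single nonzero entry. No column of $R$ vanishes, so such an $R$ is a permutation matrix. It preserves $\lambda$, whose entries are distinct, so it is the identity $\mathrm{Id}$.

We have $H(\mathrm{Id},b)=0$. For $y\ne b$, taking $a=y$ gives $H(\mathrm{Id},y)\le-\E[(Z_b-Z_y)_+^2]$, which is negative by (i) and Lemma~\ref{lem:top}(c). So for some $\gamma>0$, we have $H(R,y)\le-\gamma$ for all $y\ne b$ and all $R$ in an open neighborhood of $\mathrm{Id}$. Outside this neighborhood, $L$ is bounded away from zero, while $H\le1$. Hence there is $M\ge1$ such that
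\begin{equation}\label{eq:gap}
H(R,y)-ML(R)\le-\gamma\qquad\text{for all }R\in\mathcal R\text{ and }y\ne b.
\end{equation}

\emph{The rule.} On a set of size $k\sum_xc_x$, let $\ell=(C_x)_{x\in A}$ range over the ordered partitions with $|C_x|=kc_x$, and put $P^\ell_x(K)=|K\cap C_x|/|C_x|$. With $\kappa=k/(2M)$ and $a\ne b$, define
\begin{align*}
u_{\ell,a}(K)&=\kappa\Big(Mq(P^\ell(K))-M\,\E[q(Z)]-\E[g_a(Z)Z_b]\Big),\\
w_{\ell,a}(K)&=\kappa\, g_a(P^\ell(K)).
\end{align*}
One exchange changes each coordinate of $P^\ell$ by at most $1/k$, and hence changes $q(P^\ell)$ and $g_a(P^\ell)$ by at most $2/k$. So these pairs are tests. Let $s$ and $f$ be as in Lemma~\ref{lem:rules}, and let $f$ be Borda count on menus of other sizes. Then $f$ is monotonic. It is neutral because relabeling only permutes the partitions $\ell$.

\smallskip
\emph{Its outcome.} Let $\pi=\pi_F^{kc}$. The matrix $R^\ell_{xy}=|C_x\cap B_y|/|C_x|$ belongs to $\mathcal R$. By Lemma~\ref{lem:top}(a), given $P$, the variable $P^\ell_x(K)$ has mean $(R^\ell P)_x$ and variance at most $1/(4k)$, and a copy $v\in B_y$ lies in $K$ with probability $P_y$. In \eqref{eq:score}, we first replace $P^\ell(K)$ by $R^\ell P$, then condition on $P$, and finally replace $P$ by $Z$ using Lemma~\ref{lem:top}(b). Since $q$ and $g_a$ are bounded and Lipschitz, this gives
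\[
\frac{s(\pi,v)}{\kappa}=\max_\ell\big(H(R^\ell,y)-ML(R^\ell)\big)+O(k^{-1/2})\qquad(v\in B_y),
\]
where the implied constant depends only on $M$ and $|A|$. For $y=b$, the partition into the true blocks shows that the maximum is at least $0$. For $y\neq b$, it is at most $-\gamma$ by \eqref{eq:gap}. For large $k$, the copies of $b$ therefore score strictly higher than all others, both at $\pi$ and, by continuity, near $\pi$. By neutrality, all of them are selected at $\pi$.
\end{proof}

\section{Instantiation for Linear Models}\label{sec:instantiation}

Let $\X\subseteq\R^d$ be a nonempty open set of feature vectors. A \emph{linear process} ranks alternatives by $U_x=\beta^\intercal x+\varepsilon_x$. Here $\beta$ is a random vector with an arbitrary law, and the $\varepsilon_x$ are independent of each other and of $\beta$, with a common continuous distribution function $G$. In~\cite{N18}, $G$ is Gaussian, the learned population has $\beta$ uniform on the voters' parameters $\beta_1,\dots,\beta_N$, and the summary model replaces $\beta$ by its mean.

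\begin{proposition}\label{prop:linear}
Every linear process is consistent and rich. It has a universal winner on every menu if and only if there is $v\in\R^d$ such that $\beta\in\{tv:t\ge0\}$ almost surely. In that case, every maximizer of $v^\intercal x$ over the menu is a universal winner.
\end{proposition}

\begin{proof}
Consistency is clear. Let $\omega(h)=\sup_t(G(t+h)-G(t))$, which tends to $0$ with $h$. Consider a list of $n$ feature vectors, possibly with repetitions, each with its own noise term. Move each vector by at most $\delta$, keeping $\beta$ and the noise fixed. Two entries change order only if their utilities were within $2\delta|\beta|$ of each other. So the profile moves by at most
\begin{equation}\label{eq:cont}
n^2\,\E[\omega(4\delta|\beta|)],
\end{equation}
which tends to $0$ with $\delta$ by dominated convergence. Exchanging the names of two nearby points has the same effect on the profile as exchanging their feature vectors. This proves richness.

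On each menu, the process is given by the mixture model $F_x(t)=G(t-\beta^\intercal x)$. In this model, $a$ dominates $b$ exactly when $\beta^\intercal(a-b)\ge0$ almost surely. If $\beta$ lies on the ray through $v$, Theorem~\ref{thm:suff} applies to any maximizer of $v^\intercal x$.

Otherwise, the support of $\beta$ contains nonzero vectors with different unit directions $e$ and $e'$. Then $\beta^\intercal(e-e')$ takes both signs with positive probability. As $\X$ is open, it contains points $a$ and $b$ that differ by a nonzero multiple of $e-e'$, and these are incomparable. Take $k$ as in Lemma~\ref{lem:separate}, and form a menu from $2k$ distinct points near $a$ and $k$ distinct points near $b$. If they are close enough, \eqref{eq:cont} places the profile in the neighborhood given by that lemma. Then $f^+$ and $f^-$ have no common winner.
\end{proof}

This bears on the question in~\cite{N18} of how to aggregate a mixture of TM models. As soon as two components point in different directions, however small the weight of one of them, there is a menu on which the choice of rule decides the outcome. For a finite population, dominance is Pareto dominance of the vectors $(\beta_i^\intercal x)_{i\le N}$. Consider a menu on which these vectors are distinct. By Theorem~\ref{thm:pareto} and \eqref{eq:cont}, near-duplicates can be added so that any given Pareto optimal alternative supplies all the winners of some monotonic and neutral rule.

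For a homogeneous population, on the other hand, Proposition~\ref{prop:linear} gives universal winners for every continuous $G$. The next proposition shows how much of this is beyond the reach of swap dominance. Its ``if'' direction is classical.

\begin{proposition}
Let $\X=\R$ and $U_x=x+\varepsilon_x$, where the noise has a positive continuous density $g$. The process is SwD-compatible if and only if $g$ is log-concave.
\end{proposition}

\begin{proof}
If $a>b$, then $p_{ab}>1/2$ by Lemma~\ref{lem:majority}(b), so $b$ does not swap-dominate $a$. Hence the process is SwD-compatible exactly when $a$ swap-dominates $b$ on all menus containing both, for all $a>b$. Consider the condition
\begin{equation}\label{eq:mlr}
g(t-a)\,g(t'-b)\ge g(t-b)\,g(t'-a)\qquad\text{for all }t>t'\text{ and }a>b.
\end{equation}
Concavity of $\log g$ implies \eqref{eq:mlr}. Conversely, putting $t=a+z$, $t'=b+z$ and $h=a-b$ in \eqref{eq:mlr} gives $g(z)^2\ge g(z+h)g(z-h)$, so the continuous function $\log g$ is concave. Integrating \eqref{eq:mlr} over the utility vectors that produce a given ranking yields swap dominance, as in~\cite[Lemma~4.9]{N18}.

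It remains to derive \eqref{eq:mlr} from swap dominance. Fix $a>b$ and $t_1<t_2<t_3<t_4$, and let $\theta$ be the median of $g$. Choose disjoint sets $D_1,\dots,D_4$ that avoid $a$ and $b$, where $D_i$ consists of $2r+1$ alternatives within $1/r$ of $t_i-\theta$. Let $M_i$ be the median utility in $D_i$. Since $g$ is positive, the law of large numbers gives $M_i\to t_i$ in probability as $r\to\infty$. The event
\[
M_1<U_b<M_2<M_3<U_a<M_4
\]
is determined by the ranking of $\{a,b\}\cup D_1\cup\dots\cup D_4$, and it places $a$ above $b$. By swap dominance, it is at least as likely as the same event with $a$ and $b$ exchanged. Letting $r\to\infty$, we obtain
\[
\Pr[t_3<U_a<t_4]\,\Pr[t_1<U_b<t_2]\ \ge\ \Pr[t_3<U_b<t_4]\,\Pr[t_1<U_a<t_2].
\]
Dividing by the lengths of the two intervals and shrinking them to $t$ and $t'$ gives \eqref{eq:mlr}.
\end{proof}

In particular, Cauchy and Student noise are covered by Theorem~\ref{thm:suff}, but not by Theorem~4.7 of~\cite{N18}.

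\section{Discussion}

The agreement of voting rules on the TM and PL processes does not depend on the form of their noise. It comes from a stochastic order that all voter types share, and for consistent and rich processes it can have no other source.

\subsection{Limitations}

Our converse concerns all the menus of a process at once. It does not characterize the universal winners of one fixed profile, and Example~\ref{ex:cycle} shows that on small domains they can arise for other reasons. The menus that witness disagreement may be large. The rules $f^+$ and $f^-$ are tools for the proof, and familiar rules may well agree where these two do not. Finally, Theorem~4.7 of~\cite{N18} also covers rules that respect swap dominance without being monotonic and neutral. Apart from dropping (M1) in Theorem~\ref{thm:suff}, we make no claim about such rules.

\subsection{Extensions}

Two questions seem natural. First, which processes have universal winners on all menus up to a given size? This is the relevant question for a system that only ever faces a handful of options. Second, Theorem~\ref{thm:pareto} shows that monotonicity and neutrality leave the whole Pareto frontier open. Which additional axioms narrow it down for a heterogeneous population, without simply singling out one rule?

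\end{document}
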